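# A SHORT PROOF OF THE CHEN–YUAN THEOREM ON DUAL MAXIMA OF THE CDT SUBPROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that the CDT subproblem has no global solution with a positive semidefinite Hessian of the Lagrangian. Chen and Yuan showed that the maximizers of its dual function are then exactly the multipliers with their property $\mathcal J$. We give a short, self-contained proof. One inclusion follows by perturbing a dual maximizer once, and the other by averaging the Lagrangian over two points. No constraint qualification or rank condition is needed for the two sets to be equal. Under the same hypothesis, they consist of one point if the subproblem is strictly feasible, and are empty otherwise.

*Key words:* CDT subproblem, Trust region subproblem, Dual function, Hard case.

## 1. Introduction

The subject of this paper is the problem

$$\min_{d\in\mathbb R^n}\ \Phi(d)=\tfrac12 d^TBd+g^Td \tag{1.1}$$

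subject to

$$p(d):=\tfrac12\left(\|d\|^2-\Delta^2\right)\le 0, \tag{1.2}$$

$$q(d):=\tfrac12\left(\|A^Td+c\|^2-\xi^2\right)\le 0. \tag{1.3}$$

Here $B$ is any symmetric $n\times n$ matrix, $g\in\mathbb R^n$, $A\in\mathbb R^{n\times m}$, $c\in\mathbb R^m$, $\Delta>0$, $\xi\ge0$, and the norm is Euclidean. Celis, Dennis and Tapia (1985) introduced it to compute trust region steps under equality constraints, and it is known as the CDT subproblem. We write $K$ for the ball (1.2).

For $(\lambda,\mu)\in\mathbb R^2_+$, the Lagrangian, its Hessian and the dual function are

$$L_{\lambda,\mu}=\Phi+\lambda p+\mu q,\qquad H(\lambda,\mu)=B+\lambda I+\mu AA^T,\qquad \Psi(\lambda,\mu)=\inf_{\mathbb R^n}L_{\lambda,\mu}. \tag{1.4}$$

Let $M(\lambda,\mu)$ be the set of minimizers of $L_{\lambda,\mu}$. The value $\Psi(\lambda,\mu)$ is finite exactly when $H(\lambda,\mu)$ is positive semidefinite and the system $H(\lambda,\mu)d=-(g+\mu Ac)$ is solvable. In that case $M(\lambda,\mu)$ is the affine space of its solutions. In particular, $\Psi$ is finite for large $\lambda$, and equals $-\infty$ outside the region $\Omega_0\subseteq\mathbb R_+^2$ where $H$ is positive semidefinite. The set of dual maxima is therefore

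$$T=\arg\max_{\Omega_0}\Psi=\arg\max_{\mathbb R_+^2}\Psi. \tag{1.5}$$

We say that $(\lambda,\mu)\in\mathbb R^2_+$ *certifies* $d$ if

$$d\in M(\lambda,\mu),\qquad p(d)\le0,\quad q(d)\le0,\qquad \lambda p(d)=\mu q(d)=0. \tag{1.6}$$

These are the KKT conditions together with positive semidefiniteness of $H(\lambda,\mu)$. They give $\Phi(x)\ge L_{\lambda,\mu}(x)\ge L_{\lambda,\mu}(d)=\Phi(d)$ for every feasible $x$. So the certified points are precisely the global solutions with a positive semidefinite Hessian of the Lagrangian.

Chen and Yuan (2001, Theorem 5.1) described $T$ when no point is certified. It consists of the multipliers at which the solution of a certain one-constraint problem jumps across the sphere $\partial K$. They called this property $\mathcal J$. Their proof follows the solution set as a weight varies, establishes the existence and uniqueness of the jump, and shows that the jump survives a shift of the multipliers. It then treats three cases, using results on the dual plane from a companion paper.

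Beck and Eldar (2006) obtained a sufficient condition for strong duality through a complex relaxation. Ai and Zhang (2009) characterized the duality gap under Slater's condition. Their proof uses semidefinite programming duality, rank-one decompositions and a construction in four cases; see Cheng and Martins (2019) for an account and an extension. The points $a,b$ in Lemma 4.1 below are the two points of their criterion. For a linear second constraint, Salahi, Taati and Wolkowicz (2015) interpreted that criterion through a parametric trust region subproblem.

The closest work is that of Consolini and Locatelli (2023), which we describe from memory. They rederived the criterion for two strictly convex constraints. They dualize only one constraint, study the solution set of the remaining trust region subproblem as a set-valued function of the multiplier, and trace the gap to the disconnectedness of that set. We also keep the ball as a constraint and use disconnectedness, an idea already present in Chen and Yuan (2001, Theorem 2.2).

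What is new here is the shortened argument. We stay at one dual maximizer, where the single identity (4.2) replaces the study of a parametric family. No continuity or monotonicity of solution sets is needed, and no semidefinite relaxation or matrix decomposition. Zero multipliers, singular $AA^T$ and failure of Slater's condition need no separate treatment.

Section 2 proves the one classical fact that we use. Section 3 recalls property $\mathcal J$. Section 4 proves the theorem, and Section 5 derives consequences for the location and existence of dual maxima.

## 2. A Property of the Trust Region Subproblem

The following lemma is due to Gay (1981) and Sorensen (1982). We include the standard proof.

**Lemma 2.1.** *For every quadratic function $f$ there is a $\lambda\ge0$ such that*

$$\min_K f=\min_{\mathbb R^n}\,(f+\lambda p). \tag{2.1}$$

*Proof.* Let $x$ minimize $f$ on $K$. Since $\nabla p\ne0$ on $\partial K$, the first order condition gives a $\lambda\ge0$ such that $\lambda p(x)=0$ and $x$ is stationary for $\ell=f+\lambda p$. If $W$ is the Hessian of $\ell$, then

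$$\ell(d)-f(x)=\tfrac12(d-x)^TW(d-x). \tag{2.2}$$

It suffices to show that $W$ is positive semidefinite. If $x$ is interior to $K$, then $\ell=f$ and (2.2) is nonnegative near $x$, which proves this. If $x\in\partial K$, then (2.2) is nonnegative for all $d\in\partial K$. Every $z$ with $z^Tx\ne0$ is parallel to such a chord $d-x$. Hence $z^TWz\ge0$ for these $z$, and by continuity for all $z$. $\square$

## 3. The Scaled Problem and Property $\mathcal J$

This section only restates the definitions of Chen and Yuan in a convenient form. For a nonzero pair $(\lambda,\mu)\in\mathbb R_+^2$, put

$$r=\lambda p+\mu q,\qquad w=\frac{\lambda}{\lambda+\mu}. \tag{3.1}$$

The *scaled problem* $P_w$ is to minimize $\Phi$ subject to $wp+(1-w)q\le0$, that is, subject to $r\le0$.

A trust region subproblem is in their *hard case 2* when the Hessian of its Lagrangian at the optimal multiplier has a one-dimensional null space, and the line of stationary points crosses the boundary twice. For $P_w$ this reads:

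> (H) For some $\tau\ge0$, the minimizers of $\Phi+\tau r$ on $\mathbb R^n$ form a line on which $r$ has exactly two zeros $d_1,d_2$.

Since $\Phi\ge\Phi+\tau r$ wherever $r\le0$, the points $d_1,d_2$ are global solutions of $P_w$. They are the only ones if $\tau>0$.

**Definition 3.1** (Chen and Yuan (2001, Definition 5.1)). *A nonzero pair $(\lambda,\mu)\in\mathbb R_+^2$ has property $\mathcal J$ if*

i) *$H(\lambda,\mu)$ is positive semidefinite with a one-dimensional null space;*

ii) *$P_w$ is in hard case 2, with $\|d_1\|>\Delta>\|d_2\|$.*

**Lemma 3.1.** *A nonzero pair $(\lambda,\mu)\in\mathbb R_+^2$ has property $\mathcal J$ if and only if $M(\lambda,\mu)$ is a line on which $r$ has exactly two zeros $d_1,d_2$, and*

$$p(d_1)>0>p(d_2). \tag{3.2}$$

*Proof.* The stated condition gives i), and gives ii) with $\tau=1$.

Conversely, we check that i) forces $\tau=1$ in (H). Let $G=\lambda I+\mu AA^T$, and let $z$ be the direction of the line in (H). Then $z$ spans the null space of the positive semidefinite matrix $B+\tau G$. Also $z^TGz>0$, because the convex quadratic $r$ has exactly two zeros on the line. Now

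$$H(\lambda,\mu)=(B+\tau G)+(1-\tau)G.$$

If $\tau>1$, then $z^TH(\lambda,\mu)z<0$. If $\tau<1$, the two summands are positive semidefinite with no common nonzero null vector, so $H(\lambda,\mu)$ is positive definite. Both conclusions contradict i). $\square$

## 4. Dual Maxima and the Jump

**Theorem 4.1** (Chen and Yuan (2001, Theorem 5.1)). *Suppose that (1.1)–(1.3) has no global solution with a positive semidefinite Hessian of the Lagrangian. Then a pair $(\lambda,\mu)$ maximizes $\Psi$ on $\Omega_0$ if and only if it has property $\mathcal J$.*

We prove one lemma for each direction. Neither lemma assumes the hypothesis of the theorem. In both proofs we abbreviate $L=L_{\lambda,\mu}$, $M=M(\lambda,\mu)$ and $v=\Psi(\lambda,\mu)$.

**Lemma 4.1.** *If $(\lambda,\mu)\in T$ certifies no point, then $\lambda>0$, $\mu>0$, and $(\lambda,\mu)$ has property $\mathcal J$.*

*Proof.* The value $v$ is finite, so $M$ is an affine space. Put

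$$S=\{d\in M\cap K\mid \lambda p(d)=0\}. \tag{4.1}$$

On $K$, the function

$$u:=\Phi+\mu q-v=(L-v)+(-\lambda p) \tag{4.2}$$

is a sum of two nonnegative terms, and it vanishes exactly on $S$.

*Step 1: $q\le0$ somewhere on $S$, and if $\mu>0$, then also $q\ge0$ somewhere on $S$.*

Otherwise $\sigma q>0$ throughout the possibly empty set $S$, where either $\sigma=1$, or $\sigma=-1$ and $\mu>0$. The compact set $\{d\in K\mid\sigma q(d)\le0\}$ then misses $S$, so $u$ has a positive lower bound on it. Hence $u+\varepsilon\sigma q>0$ on this set for all small $\varepsilon>0$. On the rest of $K$ the same inequality holds for every $\varepsilon>0$.

For small $\varepsilon$ we thus have $\mu':=\mu+\varepsilon\sigma\ge0$ and $\Phi+\mu'q>v$ on $K$. Lemma 2.1 gives a $\lambda'\ge0$ with

$$\Psi(\lambda',\mu')=\min_K\,(\Phi+\mu'q)>v,$$

which contradicts $(\lambda,\mu)\in T$.

*Step 2: both multipliers are positive and $M$ is a line.*

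Any point of $S$ with $q\le0$ and $\mu q=0$ would be certified by $(\lambda,\mu)$. By Step 1, it follows that $\mu>0$, that $q$ has no zero on $S$, and that

$$q(a)<0<q(b)\quad\text{for some }a,b\in S. \tag{4.3}$$

So $S$ is disconnected. If $\lambda=0$, then $S=M\cap K$ is convex. Therefore $\lambda>0$, and $S=M\cap\partial K$ is a sphere in $M$. Such a sphere is disconnected only when $M$ is a line.

*Step 3: the zeros of $r$.*

On the line $M$, both $p$ and $r$ are strictly convex quadratics. The zeros of $p$ are $a$ and $b$, so (4.3) gives $r(a)<0<r(b)$. Thus $r$ has exactly two zeros: a point $d_2$ strictly between $a$ and $b$, and a point $d_1$ on the other side of $a$. They satisfy (3.2), and Lemma 3.1 applies. $\square$

Step 1 uses the compactness argument familiar from proofs of Finsler's lemma. The next lemma is weak duality, applied to an average of two points.

**Lemma 4.2.** *If $(\lambda,\mu)$ has property $\mathcal J$, then $T=\{(\lambda,\mu)\}$.*

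*Proof.* Take $d_1,d_2$ from Lemma 3.1. We have $\mu>0$, since otherwise $r=\lambda p$ would not vanish at $d_1$. At both points, $\Phi=L=v$ and $q=-(\lambda/\mu)p$.

By (3.2) there is a $\theta\in(0,1)$ with $\theta p(d_1)+(1-\theta)p(d_2)=0$. The same average of $q$ then vanishes too. Hence, for all $(\lambda',\mu')\in\mathbb R^2_+$,

$$\Psi(\lambda',\mu')\le\theta L_{\lambda',\mu'}(d_1)+(1-\theta)L_{\lambda',\mu'}(d_2)=v. \tag{4.4}$$

This shows that $(\lambda,\mu)\in T$.

If equality holds in (4.4), the affine space $M(\lambda',\mu')$ contains $d_1$ and $d_2$, and so contains the line $M$. On $M$ we then have $L_{\lambda',\mu'}=v=L$, that is,

$$(\lambda'-\lambda)p+(\mu'-\mu)q=0. \tag{4.5}$$

At some point strictly between $d_1$ and $d_2$ we have $p=0$. There $\mu q=r\ne0$, so (4.5) gives $\mu'=\mu$. Evaluating (4.5) at $d_1$ now gives $\lambda'=\lambda$. $\square$

*Proof of Theorem 4.1.* By hypothesis no pair certifies any point, so every element of $T$ has property $\mathcal J$ by Lemma 4.1. Lemma 4.2 gives the converse. $\square$

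## 5. Location and Existence of Dual Maxima

The two lemmas also yield the sufficient conditions of Chen and Yuan (2001, Corollary 5.1 and Theorems 6.1 and 6.2).

**Corollary 5.1.** *A pair $(\lambda,\mu)\in T$ certifies a global solution under each of the following conditions:*

(a) *it lies in the interior of $\Omega_0$;*

(b) *$T$ has more than one element;*

(c) *$\lambda\mu=0$;*

(d) *the null space of $H(\lambda,\mu)$ has dimension different from one;*

(e) *$H(\lambda,\mu')$ is singular for some $\mu'>\mu$.*

Condition (e) covers their *singular line*, on which $H(\lambda,\mu')$ is singular for all large $\mu'$.

*Proof.* Suppose that $(\lambda,\mu)$ certifies no point. Lemmas 4.1 and 4.2 exclude (b), (c) and (d). Since $H(\lambda,\mu)$ is singular, $H(\lambda-\varepsilon,\mu)$ has a negative eigenvalue for $0<\varepsilon<\lambda$, which excludes (a).

Under (e), let $z\neq0$ be a null vector of $H(\lambda,\mu)+(\mu'-\mu)AA^T$. Both summands are positive semidefinite, so $H(\lambda,\mu)z=0$ and $A^Tz=0$. Then $q$ is constant on the line $M(\lambda,\mu)$, contrary to (4.3). $\square$

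Theorem 4.1 asserts that two sets are equal. Our last result says when they are nonempty.

**Corollary 5.2.** *Under the hypothesis of Theorem 4.1, the set $T$ consists of one point if some $x$ satisfies $p(x)<0$ and $q(x)<0$. Otherwise $T$ is empty.*

*Proof.* The function $\Psi$ is an infimum of affine functions, hence upper semicontinuous, and it is finite somewhere. If such an $x$ exists, the bound $\Psi(\lambda,\mu)\le\Phi(x)+\lambda p(x)+\mu q(x)$ makes its superlevel sets in $\mathbb R_+^2$ compact. So $T\ne\emptyset$, and Lemmas 4.1 and 4.2 show that $T$ is a single point.

Conversely, if $T\ne\emptyset$, then (4.3) provides a point $a\in K$ with $q(a)<0$. We can take $x=(1-\varepsilon)a$ with $\varepsilon>0$ small. $\square$
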